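# One More Hidden Unit Can Nearly Halve the Learning Coefficient of a Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the learning coefficient of the restricted Boltzmann machine, at a fixed realizable true distribution, is nondecreasing in the number of hidden units. We show that it is not. One additional hidden unit can multiply the coefficient by a factor arbitrarily close to 1/2, and the marginal likelihood can select almost twice as many hidden units as the true distribution needs. Both constants are optimal when the number of observable units is large.

**2000 Mathematics Subject Classifications:** 62F15, 62F12, 14Q15

**Key Words and Phrases:** Learning coefficient, restricted Boltzmann machine, marginal likelihood, model selection

## 1. Introduction

In a singular statistical model, the complexity penalty in the log marginal likelihood is $\lambda\log n$, where $n$ is the sample size and $\lambda$ is the real log canonical threshold of the Kullback function. The same number, called the learning coefficient, governs the Bayesian generalization error [11, 12].

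In a regular model, $\lambda$ is half the dimension. Among nested regular models containing the true distribution, the smallest therefore has both the largest marginal likelihood and the smallest generalization error, asymptotically. In reduced rank regression, which is singular, $\lambda$ is still nondecreasing in the rank of the model [3, 4].

For the restricted Boltzmann machine with $M$ observable and $N$ hidden units, M. Aoyagi [2] obtained the local value $M/2+MN/4$ at zero weights when $M>N$. She also found the exact values for $N=1$ and for $M=2$, and an upper bound with one positive term for each hidden unit. These results suggest that every hidden unit has a cost. They do not, however, compare different representations of one distribution. This leads to our question: *can enlarging a machine that already contains the true distribution lower its learning coefficient?*

We construct distributions for which it can, by a factor approaching two (Theorem 1). We also show that this factor cannot be exceeded for large $M$ (Theorem 2). The main task is to control every representation of the true distribution, with no bound on the weights.

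Related coefficients were computed for a simplified restricted Boltzmann machine in [1] and for naive Bayesian networks in [10]. Upper bounds for three-layer networks are given in [8]. D. F. Findley [5] found pairs of regression models in which the larger model predicts better although BIC selects the smaller. In our examples, the marginal likelihood itself selects the larger model. We use two formulas from [2], Eqs. (3) and (11) below. We also use the power product expansion of a series [6] and the classical method of testing moments against squares of polynomials [7].

Section 2 recalls the statistical framework, Section 3 states the results, and Section 4 discusses them. The proofs are in the Appendix.

## 2. Learning coefficients and model selection

Let $q$ be a positive distribution on a finite set, and let $p(x|w)$ be a positive model, analytic in $w$. The Kullback function is
$$K(w)=\sum_x q(x)\log\frac{q(x)}{p(x|w)}.$$
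We call $w^*$ a *true parameter* if $K(w^*)=0$.

Let $\psi$ be a smooth positive prior density on a compact cube $W$. For independent samples $x^{(1)},\dots,x^{(n)}$ from $q$, the marginal likelihood is
$$Z_n=\int_W\prod_{i=1}^n p(x^{(i)}|w)\,\psi(w)\,dw .$$
The Bayesian generalization error $B_g$ is the Kullback divergence from $q$ to the posterior predictive distribution.

Suppose that $W$ contains a true parameter, and put $\lambda=\sup\{\mu:\int_WK^{-\mu}dw<\infty\}$. S. Watanabe [11, 12] proved that
$$-\log Z_n+\sum_{i=1}^n\log q(x^{(i)})=\lambda\log n+O_p(\log\log n),\qquad E[B_g]=\frac{\lambda}{n}+o\Big(\frac1n\Big).\tag{1}$$
If $W$ contains no true parameter, the left side of the first formula grows linearly, by the uniform law of large numbers.

Now give finitely many models positive prior probabilities. By Eq. (1), the posterior concentrates on models that contain $q$ and have the least $\lambda$.

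## 3. Restricted Boltzmann machine

Let $w=(a,b,c)\in\mathbb R^{M\times N}\times\mathbb R^M\times\mathbb R^N$, and let $a_i\in\mathbb R^N$ be the $i$th row of $a$. Put
$$\varphi(s)=\log(1+e^s),\qquad \Phi(u)=\sum_{j=1}^N\varphi(u_j),\qquad u(x)=c+\sum_{i=1}^Mx_ia_i .$$
The restricted Boltzmann machine is the model
$$p(x|w)\propto\exp\big(b\cdot x+\Phi(u(x))\big),\qquad x\in\{0,1\}^M$$
(see [9] for a survey). We write $|x|=\sum_ix_i$.

**Definition 1.** For a true parameter $w^*$, let $\lambda_{w^*}$ be the supremum of the $\mu$ for which $K^{-\mu}$ is integrable near $w^*$. Let $\lambda_N(q)$ be the infimum of $\lambda_{w^*}$ over all true parameters with $N$ hidden units. If there are none, put $\lambda_N(q)=\infty$.

The coefficient in Eq. (1) is at least $\lambda_N(q)$. It is at most $\lambda_{w^*}$ for every true parameter $w^*$ in the interior of $W$.

For a distribution $q$ on $\{0,1\}^m$ and $M\ge m$, put $q^{(M)}(x)=2^{m-M}q(x_1,\dots,x_m)$.

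**Theorem 1.** *Let $r\ge5$, $H=2^r$ and $m=2H-1$, and let $H'$ be an integer with $H<H'\le2H$. There is a positive distribution $q$ on $\{0,1\}^m$, depending only on $|x|$, such that the following hold for every $M\ge6H$.*

1. *The distribution $q^{(M)}$ is realized with $H$ hidden units.*
2. *For every $N<H'$,*
$$\lambda_N(q^{(M)})\ge\frac M2+\frac{(M-6H)(2H-2r-2)}4 .$$
3. *There is a true parameter $w^*$ with $H'$ hidden units such that*
$$\lambda_{H'}(q^{(M)})\le\lambda_{w^*}\le\frac M2+\frac{(M+1)(H'+r+1)}4 .$$

Theorem 1 is proved in Appendix A.1. For example, $r=5$ and $H'=33$ give $\lambda_{33}<\lambda_{32}<\infty$ for all $M\ge772$.

**Corollary 1.** *Let $q$ be as in Theorem 1.*

***Case 1*** *If $H'=H+1$, then*
$$\limsup_{M\to\infty}\frac{\lambda_{H+1}(q^{(M)})}{\lambda_H(q^{(M)})}\le\frac{H+r+4}{2H-2r}=\frac12+O\Big(\frac{\log H}{H}\Big).$$

***Case 2*** *If $H'\le2H-3r-4$ and $M\ge12H^2$, then $\lambda_{H'}(q^{(M)})<\lambda_N(q^{(M)})$ for all $N<H'$. Compare finitely many machines, including the one with $H'$ hidden units, using smooth positive priors on sufficiently large cubes. Then the posterior probability of $N\ge H'$ tends to 1 in probability.*

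Both cases follow by comparing the bounds in Theorem 1 and using Eq. (1).

**Theorem 2.** *Let $q$ be any distribution on $\{0,1\}^M$ realized with $N$ hidden units. Every true parameter satisfies*
$$\frac M2+\frac{(M-2^N)N}4\le\lambda_{w^*}\le\frac{MN+M+N}2 .\tag{2}$$
*Consequently, if $N'>N$ and $M\ge N'(2^{N'}+1)$, then $\lambda_{N'}(q)>\lambda_N(q)/2$. If moreover $N'>2N$, then $\lambda_{N'}(q)>\lambda_N(q)$.*

Theorem 2 is proved in Appendix A.2.

**Remark 1** With $H'=2H-3r-4$, Case 2 shows that Bayesian selection can overestimate the necessary number of hidden units by a factor $2-o(1)$. By Theorem 2, this factor and the factor $1/2$ in Case 1 are optimal for large $M$.

**Remark 2** Appending a hidden unit with zero weights does not change the distribution. Case 2 therefore gives examples with $\lambda_{N+1}<\lambda_N<\infty$ whenever $2^r\le N\le2^{r+1}-3r-5$ and $r\ge5$. These $N$ have density one.

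## 4. Discussion

The restricted Boltzmann machine has no output weights, so identical hidden units cannot simply be merged. To leading order in $M$, a repeated unit costs $M/4$. A unit whose activation is affinely independent of the others costs $M/2$.

Our distributions have a long representation that consists almost entirely of repeated units. They also have shorter representations, but in each of these the rank of the activations is so large that it outweighs the saving in units. By Eq. (1), the larger machine can then have about half the generalization error of the smaller one.

These distributions are not generic. The criterion sBIC of M. Drton and M. Plummer [4] uses the generic learning coefficients along each submodel, so their consistency result is not contradicted. Our result shows that the marginal likelihood itself need not select the smallest true model, even when the prior is smooth and positive.

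We have not determined the least $N$ for which a decrease occurs. We also do not know whether the ratio can fall below $1/2$ when $M$ is smaller than Theorem 2 requires.

## A. Appendix

### A.1. The proof of Theorem 1.

Put
$$G_w(x)=\log\frac{p(x|w)}{p(0|w)}=b\cdot x+\Phi(u(x))-\Phi(c).$$
These log ratios, for $x\ne0$, are coordinates on the set of positive distributions. Hence, near a true parameter,
$$K(w)\asymp\sum_x\big(G_w(x)-G_{w^*}(x)\big)^2,\tag{3}$$
as in [2, Eq. (1)].

For a neighborhood $U$ of $w^*$, let $V(\eta)=\{w\in U:K(w)\le\eta^2\}$. We use two immediate consequences of Definition 1, with $\eta\to0$.

- If $\operatorname{vol}V(\eta)=O(\eta^{2\mu})$ for some $U$, then $\lambda_{w^*}\ge\mu$.
- If $\eta^{2\mu}=O(\operatorname{vol}V(\eta))$ for every $U$, then $\lambda_{w^*}\le\mu$.

Let $\mathbf e_i$ be the $i$th unit vector. For fixed $a$ and $c$, the terms $x=\mathbf e_i$ in Eq. (3) confine $b$ to a set of volume $O(\eta^M)$.

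**Definition 2.** Let $\sigma(x)=\nabla\Phi(u(x))$ be the vector of hidden activations. Let $\rho(w)$ be the dimension of the affine span of the vectors $\sigma(x)$. Clearly $\rho(w)\le N$.

**Lemma 1.** *Let $\delta_1,\dots,\delta_d\in\mathbb R^N$ be nonzero, and let $u_x=u_0+\sum_ix_i\delta_i$. Suppose that $\Phi(u_x)+b'\cdot x$ is constant on $\{0,1\}^d$ for some $b'\in\mathbb R^d$. Then*
$$\chi_i(x)=\delta_i\cdot\nabla\Phi(u_x)+b'_i$$
*is positive if $x_i=1$ and negative if $x_i=0$. The vectors $\nabla\Phi(u_x)$ have an affine span of dimension at least $d$. In particular, $d\le N$.*

*Proof.* Along an edge in direction $i$, the function $\Phi(u_x)+b'\cdot x$ is strictly convex and has equal values at the two ends. This gives the signs of its derivative $\chi_i$. Every nontrivial linear combination of the $\chi_i$ therefore takes both signs. Thus $1,\chi_1,\dots,\chi_d$ are linearly independent, and they are affine functions of $\nabla\Phi(u_x)$. Q.E.D.

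**Lemma 2.** *Let $w^*$ be a true parameter for $q^{(M)}$ with $N\ge1$ hidden units, where $M\ge m+2N$. Deleting $a_i^*$ and $b_i^*$ for $i>m$ gives a true parameter $w^\circ$ for $q$, and*
$$\lambda_{w^*}\ge\frac M2+\frac{(M-m-2N)(N+\rho(w^\circ))}4 .$$

*Proof.* The first assertion follows by conditioning on $x_i=0$ for $i>m$. Write $\rho=\rho(w^\circ)$. By Lemma 1 on the face $x_1=\dots=x_m=0$, the set $I=\{i>m:a_i^*=0\}$ has at least $M-m-N$ elements.

Give $\mathbb R^N$ the inner product defined by $\nabla^2\Phi(c^*)$, and let $w\in V(\eta)$. For distinct $i,i'\in I$,
$$O(\eta)=G_w(\mathbf e_i+\mathbf e_{i'})-G_w(\mathbf e_i)-G_w(\mathbf e_{i'})=\int_0^1\!\!\int_0^1a_i^{\top}\nabla^2\Phi(c+sa_i+s'a_{i'})\,a_{i'}\,ds\,ds'.$$
For small $U$, this gives
$$|\langle a_i,a_{i'}\rangle|\le\frac{\|a_i\|\|a_{i'}\|}{4N}+O(\eta).$$
Let $C$ be a large constant. If $N+1$ of these rows had norm above $C\sqrt\eta$, their normalized Gram matrix would be strictly diagonally dominant. This is impossible in $\mathbb R^N$. Hence at least $M-m-2N$ rows with $i\in I$ satisfy $\|a_i\|\le C\sqrt\eta$.

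For such a row, and for $x$ supported in $\{1,\dots,m\}$,
$$O(\eta)=G_w(x+\mathbf e_i)-G_w(x)-G_w(\mathbf e_i)=(\sigma(x)-\sigma(0))\cdot a_i+O(\|a_i\|^2).$$
The matrix with rows $\sigma(x)-\sigma(0)$ depends only on $a_1,\dots,a_m,c$. It has $\rho$ singular values bounded away from zero on a small $U$. With these parameters fixed, $a_i$ therefore lies in a set of volume $O(\eta^{\rho+(N-\rho)/2})$.

Sum over the finitely many choices of $M-m-2N$ small rows, and include the factor $O(\eta^M)$ for $b$. Fubini's theorem gives
$$\operatorname{vol}V(\eta)=O\big(\eta^{M+(M-m-2N)(N+\rho)/2}\big).$$
Q.E.D.

**Lemma 3.** *If exactly $N_1$ of the $N$ vectors $(a^*_{1j},\dots,a^*_{Mj},c^*_j)$ are distinct, then*
$$\lambda_{w^*}\le\frac M2+\frac{(M+1)(N+N_1)}4 .$$

*Proof.* Perturb each vector by $O(\sqrt\eta)$, in such a way that the perturbations within each group of equal vectors have sum $O(\eta)$. Perturb $b$ by $O(\eta)$. By Taylor's formula, $G_w-G_{w^*}=O(\eta)$. These perturbations fill a volume of order $\eta^{M+(M+1)(N_1+(N-N_1)/2)}$. Q.E.D.

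We now construct $q$. Put $L=H-1$ and $k=H'-r$, so that $m=2L+1$ and $k\ge2$. Define
$$Q(X)=(1+X)^k\prod_{\nu=0}^{r-1}\big(1+\beta_\nu X^{2^\nu}\big),\qquad q(x)\propto Q(\varepsilon z^{|x|}).\tag{4}$$
The positive constants are chosen in the order $\beta_0,\dots,\beta_{r-1},z,\varepsilon$. The $\beta_\nu$ are large, and $z$ and $\varepsilon$ are small.

#### A.1.1. Step 1: truncated factorizations.

For $t\le L$, a *factorization of order $t$* is a congruence
$$\prod_j(1+g_jX^{l_j})\equiv Q(X)\pmod{X^{t+1}}$$
with finitely many factors, *weights* $g_j\ge0$ and *degrees* $1\le l_j\le t$. Put $E_l=\sum_{l_j=l}g_j$.

**Lemma 4.** *There are $\beta_0,\dots,\beta_{r-1}$ and $C_0\ge1$ with the following properties.*

1. *If $H/2\le t\le L$ and a factorization of order $t$ has fewer than $H'$ factors, then $1\le E_l\le C_0$ for every $l\le t$ that is not of the form $3\cdot2^\nu$.*
2. *There is a factorization of order $L$ with positive weights, consisting of two equal factors of degree 1 and one factor of each degree $2,\dots,L$.*

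*Proof.* A factor has *level* $\nu$ if its degree is $2^\nu$ times an odd number. Define
$$\Delta_\nu(h)=\beta_\nu^h-\sum_{l_j=2^\nu}g_j^h,\qquad T_\nu(h)=\sum_{\substack{h'\mid h,\ h'\text{ odd}\\1<h'<h}}h'\sum_{l_j=2^\nu h'}g_j^{h/h'} .$$
Put $F_0(h)=-k$, and for $\nu\ge1$ put
$$F_\nu(h)=2^{-\nu}\Big(k+\sum_{\mu<\nu}2^\mu(\Delta_\mu-T_\mu)(2^{\nu-\mu}h)\Big).$$
At a fixed level we omit the subscript $\nu$ and write $E(h)=E_{2^\nu h}$. For odd $h\le t/2^\nu$, comparing the coefficients of $X^{2^\nu h}$ in the logarithms gives
$$E(1)=\beta-F(1),\qquad hE(h)=\Delta(h)-T(h)-F(h)\quad(h\ge3).\tag{5}$$

We have $\Delta(h)\le\beta^h$ and $T(h)\ge0$. By induction, Eq. (5) bounds all $E(h)$ at level $\nu$ in terms of $k,H,\beta_0,\dots,\beta_\nu$. This gives $C_0$.

It also shows that $F_\nu=O(1)$ as $\beta=\beta_\nu\to\infty$ with the earlier constants fixed. All estimates in this proof refer to this limit. They are uniform over the factorizations and independent of the later constants. In particular, $E(1)\ge1$ for large $\beta$, and
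$$F_{\nu+1}(h)=\tfrac12(\Delta_\nu-T_\nu)(2h)+O(1).\tag{6}$$

*The inductive estimate.* Let $t\ge5\cdot2^\nu$, and suppose that
$$g_j\le\beta\ \text{ whenever }l_j=2^\nu,\qquad \Delta(4)\ge\beta(1+3E(3)).\tag{7}$$
Then $\Delta(h)/\beta^h$ is nondecreasing and at most 1, and $\Delta(h)\ge\beta$ for $h\ge4$. For odd $h'$ with $3\le h'<h\le t/2^\nu$, we obtain
$$h'E(h')\le(1+o(1))\,\beta^{h'}\,\frac{\Delta(h)}{\beta^h}.$$
This follows from Eq. (7) if $h'=3$, and from Eq. (5) if $h'\ge5$.

The term of $T(h)$ with $h/h'=i$ is thus at most
$$h'E(h')^i\le(1+o(1))\,3^{1-i}\Delta(h).$$
Since $\sum_{i\ge2}3^{1-i}=1/2$, we have for large $\beta$
$$\Delta(h)-T(h)\ge\beta/3\qquad(4\le h\le t/2^\nu).\tag{8}$$
By Eq. (5), $E(h)\ge1$ for all odd $h\ge5$ in this range.

If $t\ge6\cdot2^\nu$, then Eqs. (6) and (8) give $F_{\nu+1}(3)\ge1$. At the next level we therefore have $\Delta(3)\ge1+3E(3)$. This implies $g_j\le\beta$ and then $\Delta(4)\ge\beta\Delta(3)$ at that level. Thus Eq. (7) passes from each level to the next.

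*Proof of 1.* Since $E(1)\ge1$ at every level, there are factors of degrees $2,4,\dots,2^{r-1}$. At most $k$ factors therefore have degree 1. It remains to deduce Eq. (7) at level 0 from this fact.

Write the weights of degree 1 as $g_1\ge\dots\ge g_k\ge0$, adding zeros if necessary. By Eq. (5),
$$\sum_jg_j=\beta+k,\qquad \sum_jg_j^3\le\beta^3+k .$$
The inequality $g^3\ge3g-2$ for $g\ge0$ gives
$$\sum_{j\ge2}g_j^3\ge k+2+3(\beta-g_1).$$
If $g_1>\beta\ge1$, then $g_1^3\ge\beta^3+3(g_1-\beta)$, and we get a contradiction. Hence $g_1\le\beta$ and $\sum_{j\ge2}g_j^3\ge k+2$.

Now
$$\Delta(4)-\beta\Delta(3)=\sum_jg_j^3(\beta-g_j).$$
If $g_2\le k$, this is at least $(k+2)(\beta-k)$. If $g_2>k$, it is at least $k^3(\beta-k)/2$, because $g_2\le(\beta+k)/2$. For large $\beta$, both bounds exceed $(k+1)\beta$. Since $\Delta(3)=3E(3)-k$, Eq. (7) follows.

*Proof of 2.* Give both factors of degree 1 the weight $(\beta_0+k)/2$. The congruence then determines one real weight for each higher degree. We prove that these are positive, level by level.

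At level 0, we have $\Delta(2)\sim\beta^2/2$ and $\Delta(3)\sim3\beta^3/4$. At a later level with $F(1)\ge1$, the single weight of degree $2^\nu$ lies in $(0,\beta-1]$, so $\Delta(2)\ge\beta$ and $\Delta(3)\ge\beta^2$. In both cases, Eqs. (5) and (6) give $E(3)>0$ and $F_{\nu+1}(1)\ge1$, whenever the degrees involved are at most $L$.

Once $E(3)>0$ is known, the verification of Eq. (7) above applies. The proof of Eq. (8) for a given $h$ uses only the weights with $h'<h$. It therefore gives $E(5)>0,E(7)>0,\dots$ in succession. Q.E.D.

We fix these constants, and fix $0<z<(4HC_0)^{-2}$.

#### A.1.2. Step 2: a representation with $H$ hidden units.

For a polynomial $P(Y)=\sum_s\pi_sY^s$ and a sequence $f$, put $P[f]=\sum_s\pi_sf(s)$. If $(Y-1)^2$ divides $P$, then $P[f]$ is a linear combination of second differences of $f$. For $0<\omega,y<1$,
$$P[\log(1+\omega y^s)]=\sum_{h\ge1}\frac{(-1)^{h-1}}h\,\omega^hP(y^h).\tag{9}$$

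Given $t$, Hermite interpolation provides polynomials $P_l,\tilde P_l$, for $1\le l\le t$, that have degree at most $2t+1$, are divisible by $(Y-1)^2$, and satisfy
$$P_l(z^{l'})=\tilde P_l'(z^{l'})=\mathbf 1_{l=l'},\qquad P_l'(z^{l'})=\tilde P_l(z^{l'})=0\qquad(1\le l'\le t).$$
A sequence on $\{0,\dots,2t+1\}$ is affine if and only if these $2t$ polynomials annihilate it.

**Lemma 5.** *For all small $\varepsilon>0$, the distribution $q$ is realized with $H$ hidden units.*

*Proof.* Take $t=L$. Let $\mu_1=2$, and let $\mu_l=1$ for $l\ge2$. With unknowns $g_l$ and $\zeta_l$, put
$$z_l=z^l+\varepsilon^{H-l}\zeta_l,\qquad f(s)=\sum_{l=1}^L\mu_l\log(1+\varepsilon^lg_lz_l^s)-\log Q(\varepsilon z^s).$$
Expand $P_l[f]$ and $\tilde P_l[f]$ by Eq. (9), and consider the term with index $h$ from the factor $l'$.

- If $hl'\le L$, expand the polynomial about $z^{hl'}$. The quadratic remainder contributes $O(\varepsilon^{hl'+2(H-l')})=O(\varepsilon^{H+1})$. The linear term contributes $O(\varepsilon^{hl'+H-l'})$, which is $O(\varepsilon^{H+1})$ unless $h=1$.
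- If $hl'\ge H$, the term is $O(\varepsilon^H)$, and its coefficient of $\varepsilon^H$ does not depend on $\zeta$.

Thus $\varepsilon^{-l}P_l[f]$ and $\varepsilon^{-H}\tilde P_l[f]$ extend analytically to $\varepsilon=0$. There the first is the coefficient of $X^l$ in
$$\sum_{l'}\mu_{l'}\log(1+g_{l'}X^{l'})-\log Q(X),$$
and the second is $\mu_lg_l\zeta_l$ plus a function of $g$.

By Lemma 4 (2), these $2L$ functions have a common zero at $\varepsilon=0$ with all $g_l>0$. Their Jacobian matrix in $(g,\zeta)$ is triangular there, with diagonal entries $\mu_l$ and $\mu_lg_l$. The implicit function theorem gives, for small $\varepsilon>0$, positive $g_l$ and $z_l$ for which $f$ is affine on $\{0,\dots,m\}$.

For each $l$, take $\mu_l$ hidden units with all weights $\log z_l$ and bias $\log(\varepsilon^lg_l)$. Let every $b_i$ be minus the slope of $f$. This machine has $L+1=H$ hidden units and realizes $q$. Q.E.D.

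#### A.1.3. Step 3: limits of symmetric representations.

Since $\varphi(s)=s+\varphi(-s)$, changing the sign of the weights and bias of a hidden unit changes its contribution by an affine function. We call this a *flip*.

**Lemma 6.** *Fix $N$ and $1\le t\le L$. Along a sequence $\varepsilon\to0$, let $c_j,v_j$ be real numbers such that*
$$\sum_{j=1}^N\varphi(c_j+sv_j)-\log Q(\varepsilon z^s)$$
*is affine on $s=0,\dots,2t+2$. After flips, assume $c_j+v_j\le0$, and put $\omega_j=e^{c_j}$ and $z_j=e^{v_j}$. Then there is a subsequence with the following properties.*

1. *Each $z_j$ converges in $[0,\infty]$.*
2. *Let $J$ be the set of $j$ with $z_j\to z^{l_j}$ for some $l_j\in\{1,\dots,t\}$. The limits $g_j=\lim\omega_j/\varepsilon^{l_j}$, for $j\in J$, exist, are finite, and give a factorization of order $t$.*

*Proof.* We pass to subsequences freely, and so we may assume 1.

Fix $j$ and put $X_s=\omega_jz_j^s$. For $0\le s\le2t$, the second difference of $f_j(s)=\varphi(c_j+sv_j)$ is
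$$D_j(s)=\log\Big(1+\frac{(1-z_j)^2X_s}{(1+X_{s+1})^2}\Big)\ge0 .$$
Since $\sum_jD_j(s)=O(\varepsilon)$, each $D_j(s)$ tends to zero. We claim that
$$D_j(s)=A_jz_j^s(1+o(1)),$$
where $A_j\ge0$ does not depend on $s$.

If $z_j\to1$, the claim holds because $(1+X_{s+1})/(1+X_1)\to1$. Otherwise $(1-z_j)^2/z_j$ is bounded away from zero. Then $X_{s+1}/(1+X_{s+1})^2\to0$, so each of $X_1,\dots,X_{2t+1}$ tends to $0$ or $\infty$. Our normalization gives $X_1\to0$. If $X_s\to0$ and $X_{s+1}\to\infty$, then
$$\frac{(1-z_j)^2X_s}{(1+X_{s+1})^2}=\frac{(X_s-X_{s+1})^2}{X_s(1+X_{s+1})^2}\to\infty,$$
a contradiction. Hence they all tend to zero, and the claim follows.

Let $R(Y)=\prod_{l=1}^t(Y-z^l)$ and $P_0=(Y-1)^2R^2$. Below, $C$ denotes positive constants independent of $\varepsilon$. For $j\notin J$, we have $R(z_j)^2\ge C^{-1}\max(1,z_j)^{2t}$. The claim therefore gives
$$P_0[f_j]=R^2[D_j]\ge C^{-1}\max_sD_j(s).$$

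For $j\in J$, we have $\omega_j\to0$. Put
$$\kappa=\max\big(\varepsilon,\ \max_{j\in J}\omega_j^{1/l_j}\big),$$
which tends to zero. In Eq. (9) for $P_0[f_j]$, the terms with $hl_j>t$ have sum $O(\kappa^{t+1})$. The term $h=1$ is comparable to $\omega_j(z_j-z^{l_j})^2$, and each remaining term is $O(\omega_j^2(z_j-z^{l_j})^2)$. Thus
$$P_0[f_j]\ge C^{-1}\omega_j(z_j-z^{l_j})^2-C\kappa^{t+1}.$$

On the other hand, $\sum_jP_0[f_j]=P_0[\log Q(\varepsilon z^s)]=O(\varepsilon^{t+1})$. It follows that
$$\max_sD_j(s)=O(\kappa^{t+1})\quad(j\notin J),\qquad \omega_j(z_j-z^{l_j})^2=O(\kappa^{t+1})\quad(j\in J).$$
Applying $P_l$ and using these bounds, we obtain for $1\le l\le t$
$$\sum_{j\in J}\ \sum_{h:\,hl_j=l}\frac{(-1)^{h-1}}h\,\omega_j^h=\varepsilon^l\,[X^l]\log Q(X)+O(\kappa^{t+1}),$$
where $[X^l]$ denotes the coefficient of $X^l$.

Divide by $\kappa^l$, and put $\hat g_j=\lim\omega_j/\kappa^{l_j}$ and $\gamma=\lim\varepsilon/\kappa$. Then
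$$\prod_{j\in J}(1+\hat g_jX^{l_j})\equiv Q(\gamma X)\pmod{X^{t+1}}.$$
If $\gamma=0$, then some $\hat g_j$ equals 1. The left side then has a positive coefficient at $X^{l_j}$, while the right side is 1. Hence $\gamma>0$, and $g_j=\hat g_j/\gamma^{l_j}$ gives the factorization. Q.E.D.

#### A.1.4. Step 4: arbitrary representations.

**Lemma 7.** *For all small $\varepsilon>0$, every true parameter $w$ for $q$ with $N<H'$ hidden units satisfies*
$$N+\rho(w)\ge2H-2r-2 .$$

*Proof.* Suppose that this fails along a sequence $\varepsilon\to0$. Passing to subsequences, we may keep all discrete data below constant. Since $\rho\le N$, we have $\rho\le H-r-2$.

*Most rows are equal.* Consider disjoint pairs $(i,i')$ with $a_i\ne a_{i'}$. Impose $x_i+x_{i'}=1$ on each pair and fix the other coordinates. Then $q$ is constant on the resulting cube. By Lemma 1, there are at most $\rho$ such pairs.

Let $v$ be a most frequent row of $a$, let $m'$ be its multiplicity, and put $d=m-m'$. If $m'\le L$, list equal rows consecutively and pair row $i$ with row $i+L$ for $1\le i\le L$. This gives $L>\rho$ pairs of unequal rows, which is impossible. So $m'>d$. Pairing each of the other rows with a copy of $v$ now gives $d\le\rho$.

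Put $t=\lfloor(m'-2)/2\rfloor$. Since $m'\ge H+r+1$, we have
$$H/2\le t\le H-2,\qquad 2t+d\ge2H-4 .$$

Number the rows different from $v$ as $1,\dots,d$. Flips, with the corresponding change of $b$, preserve $q$ and $\rho$. We may therefore assume that all $v_j\le0$ and that each $e^{v_j}$ converges. By the symmetry of $q$, the rows equal to $v$ have a common bias $b_0$.

For $x\in\{0,1\}^d$, put
$$u(S,x)=c+Sv+\sum_{i=1}^dx_i(a_i-v),\qquad \sigma(S,x)=\nabla\Phi(u(S,x)).$$
For integers $|x|\le S\le|x|+m'$, these are the values of $u$ and $\sigma$ at an observable state with $S$ ones. Hence
$$\Phi(u(S,x))+Sb_0+\sum_{i=1}^dx_i(b_i-b_0)=\log Q(\varepsilon z^S)+\text{const}.$$
For each $d\le S\le m'$, Lemma 1 shows that
$$\chi_i(S,x)=(a_i-v)\cdot\sigma(S,x)+b_i-b_0$$
has the sign of $2x_i-1$.

*Many slopes occur.* Let $\Lambda$ be the set of $l\in\{1,\dots,t\}$ not of the form $3\cdot2^\nu$, so that $|\Lambda|\ge t-r+1$. Put $J_l=\{j:e^{v_j}\to z^l\}$.

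For each $x$, apply Lemma 6 with $s=S-|x|$ and with $\varepsilon z^{|x|}$ in place of $\varepsilon$. A unit that is flipped in that lemma has $z_j\ge1$ and contributes no factor. So the factors of degree $l$ come from $J_l$. By Lemma 4 (1), $J_l$ is nonempty for every $l\in\Lambda$. If $n_1$ of these sets are singletons, then
$$N\ge2|\Lambda|-n_1 .$$
For a singleton $J_l=\{j(l)\}$, the same two lemmas give, for small $\varepsilon$,
$$\frac12\le\frac{\sigma_{j(l)}(S,x)}{(\varepsilon z^S)^l}\le2C_0\qquad(d\le S\le m',\ x\in\{0,1\}^d).\tag{10}$$

*The activations have large rank.* Choose a set $\Lambda'\subset\Lambda$ of $n_2=\min(n_1,m'-d)$ degrees whose sets $J_l$ are singletons. We claim that the functions $1$, $\sigma_{j(l)}$ for $l\in\Lambda'$, and $\chi_1,\dots,\chi_d$ are linearly independent. Suppose that
$$\gamma_0+\sum_{l\in\Lambda'}\gamma_l\,\sigma_{j(l)}(S,x)=\sum_{i=1}^d\tau_i\,\chi_i(S,x)$$
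for all $x$ and all $d\le S\le m'$.

Assume first that some $\gamma_l$, possibly $\gamma_0$, is nonzero. Consider the functions $|\gamma_l|\varepsilon^lz^{lS}$ of a real variable $S$. The nonzero ones have affine logarithms with distinct slopes. So the index of the largest changes at no more than $n_2$ points.

There are at least $n_2+1$ integers in $[d,m']$, and one of them is at distance at least $1/2$ from all these points. At that integer $S$, each of the other functions is at most $\sqrt z$ times the largest. By Eq. (10) and the inequality $2HC_0\sqrt z<1/2$, the left side has the same nonzero sign for every $x$. But the right side either vanishes identically or takes both signs as $x$ varies. This is a contradiction.

Hence all $\gamma_l$ vanish, and the signs of the $\chi_i$ then force all $\tau_i$ to vanish. This proves the claim.

These functions are affine in $\sigma$, so $\rho\ge d+n_2$. Since $\rho<m'$, we must have $n_2=n_1$. Therefore
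$$N+\rho\ge2|\Lambda|+d\ge2t+d-2r+2\ge2H-2r-2,$$
contrary to our assumption. Q.E.D.

#### A.1.5. Step 5: conclusion.

Fix $\varepsilon>0$ small enough for Lemmas 5 and 7. Appending zero rows and zero biases turns any representation of $q$ into one of $q^{(M)}$.

Part 1 of Theorem 1 is then Lemma 5. Part 2 follows from Lemmas 2 and 7, since $m+2N<6H$ for $N<H'$. Finally, Eq. (4) itself is a representation with $k+r=H'$ hidden units, of which at most $r+1$ are distinct. Lemma 3 gives part 3. Q.E.D.

### A.2. The proof of Theorem 2.

The upper bound in Eq. (2) follows from Lemma 3. For the lower bound, we use the variables of [2],
$$\alpha_{ij}=e^{c_j/2}\,\frac{1-e^{a_{ij}}}{1+e^{a_{ij}+c_j}} .$$
Since $\partial\alpha_{ij}/\partial a_{ij}\ne0$, the triple $(\alpha,b,c)$ is a local coordinate system. Put
$$\xi_i=\bigotimes_{j=1}^N(1,\alpha_{ij})\in\mathbb R^{2^N}.$$
For $i\ne i'$, direct calculation gives
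$$\exp\big(G_w(\mathbf e_i+\mathbf e_{i'})-G_w(\mathbf e_i)-G_w(\mathbf e_{i'})\big)=\prod_{j=1}^N(1+\alpha_{ij}\alpha_{i'j})=\xi_i\cdot\xi_{i'}.\tag{11}$$
On $V(\eta)$, each of these inner products is within $O(\eta)$ of its value at $w^*$.

Among the $\xi_i$, choose a basis of their span that has maximal volume. By Cramer's rule, every $\xi_i$ is a combination of this basis with coefficients in $[-1,1]$. For an index set $I$ with $|I|\le2^N$, let $V_I$ be the subset of $V(\eta)$ on which every $\xi_i$ is such a combination of the $\xi_{i'}$ with $i'\in I$. These finitely many sets cover $V(\eta)$.

Take two points of $V_I$ with the same rows $\alpha_{i'}$ for $i'\in I$, and let $\xi_i$ and $\tilde\xi_i$ be their vectors. For $i\notin I$, we have $\xi_i-\tilde\xi_i=\sum_{i'\in I}\gamma_{i'}\xi_{i'}$ with $|\gamma_{i'}|\le2$. By Eq. (11),
$$|\xi_i-\tilde\xi_i|^2=\sum_{i'\in I}\gamma_{i'}\,(\xi_i-\tilde\xi_i)\cdot\xi_{i'}=O(\eta).$$
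The $\alpha_{ij}$ are among the entries of $\xi_i$. So once the rows in $I$ are fixed, every other row of $\alpha$ lies in a ball of radius $O(\sqrt\eta)$. Including the factor for $b$, we obtain
$$\operatorname{vol}V(\eta)=O\big(\eta^{M+(M-2^N)N/2}\big),$$
which proves Eq. (2).

Now compare the lower bound for $N'$ with the upper bound for $N$. We get $\lambda_{N'}(q)>\lambda_N(q)/2$ if
$$M(1+N'-N)>N'2^{N'}+N,$$
and $\lambda_{N'}(q)>\lambda_N(q)$ if
$$M(N'-2N)>N'2^{N'}+2N .$$
Each inequality holds under the corresponding hypothesis of the theorem. Q.E.D.
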